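# Flow Merging Without Compactness: Almost Sure Convergence and Coverage-Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-Guided Flow Merging (RFM) combines pre-trained generative models through a sequence of KL-regularized fine-tuning steps. Its convergence theorem is asymptotic and assumes that the log-densities of the iterates are precompact in $L_\infty$, which is impossible on $\mathbb R^d$. We show that this assumption cannot simply be deleted: for the union of two Gaussians, the first RFM step has no solution. We then replace it by a summability condition on the steps. This condition holds automatically once the $f$-divergence part of the surrogate reward is clipped, and clipping preserves the optimum. We obtain almost sure convergence on $\mathbb R^d$ for intersection, union and interpolation. For intersection and union, we also bound the squared Hellinger error after $K$ inexact steps by $O(\mathcal C(cK)+e^{-cK}+\sigma^2/K+\zeta^2)$. Here $\mathcal C$ is the tail of the log-ratio between the optimal and initial densities, and $\sigma,\zeta$ are the noise and bias on the current model's own samples. Lower bounds match the noise and bias terms, and match the coverage term among methods that use bounded tilts.

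## 1 Introduction

Reward adaptation and model merging are two basic ways to reuse pre-trained flows. De Santi et al. (2026a) express both as one optimization problem over densities, in which the choice of divergence selects an operator such as intersection, union or interpolation. Their algorithm, RFM, is entropic mirror ascent with one fine-tuning call per step. Their main theorem gives almost sure weak convergence under noisy and biased calls.

That theorem has three limitations. It assumes $L_\infty$-precompactness of the log-densities, a property of the run that already fails for Gaussian priors. It requires the step-weighted bias to be summable in the supremum norm. It also gives no rate. This leaves the following question open:

*Can inexact fine-tuning provably merge models whose density ratios are unbounded, and how many steps does it take?*

**Our approach.** We first compare each iterate with the most recent iterate that was nearly optimal. This needs no compactness of the run and no finite divergence to the optimum. We then observe that clipping the first variation of an $f$-divergence objective gives the first variation of a Lipschitz objective with the same maximizer. Finally, clipping around a median makes the density grow geometrically wherever it is far too small, which yields a rate.

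**Our contributions.**

- Counterexamples showing that RFM can be undefined, or can diverge, even with exact oracles (Proposition 1).
- A convergence theorem that replaces precompactness by a weaker condition (Theorem 1), which we verify for all three operators (Theorem 2).
- A last-iterate bound that needs neither a bounded density ratio nor a finite initial KL divergence, and that tolerates non-summable bias (Theorem 3).
- Matching lower bounds for its coverage, noise and bias terms (Theorem 4).

## 2 Background and Notation

Let $\mathcal X\subseteq\mathbb R^d$ be closed, and let $\nu$ be a $\sigma$-finite measure on $\mathcal X$ with full support. We identify absolutely continuous measures with their $\nu$-densities. We write $\langle g,p\rangle=\int g\,dp$, $\operatorname{osc}g=\sup g-\inf g$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2d\nu$. The total variation norm is $\|\cdot\|_1$. A sequence *converges weakly to a set* if it is tight and all its weak cluster points lie in that set. All random functions are jointly measurable.

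A function $g\in L^1(p)$ is a *supergradient* of a functional $\mathcal J$ at $p$ if $\mathcal J(p)$ is finite and $\mathcal J(q)\le\mathcal J(p)+\langle g,q-p\rangle$ for every $q$ that integrates $g_+$. First variations of concave functionals are the standard example.

**Fine-tuning as tilting.** We represent a flow by its terminal density. A solver such as Adjoint Matching (Domingo-Enrich et al., 2024) targets

$$\arg\max_q\ \langle g,q\rangle-\gamma^{-1}\mathrm{KL}(q\|p),\tag{1}$$

whose solution is $q\propto pe^{\gamma g}$.

**Inexact updates.** Given surrogate rewards $g_k$ and deterministic step sizes $\gamma_k>0$, the iterates are

$$p_k\propto p_{k-1}\exp\big(\gamma_k(g_k+b_k+U_k)\big),\qquad \Gamma_k:=\textstyle\sum_{j\le k}\gamma_j.\tag{2}$$

The reward $g_k$ and the bias $b_k$ are determined by the history $\mathcal T_{k-1}$. The noise satisfies $\mathbb E[U_k(x)\mid\mathcal T_{k-1}]=0$. De Santi et al. (2026a) write their errors as differences of first variations. Their stochastic approximation proof treats them as perturbations of the log-density recursion, and (2) is that reading.

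**Assumption 1.** $\sum_k\gamma_k=\infty$, $\ \sum_k\gamma_k^2(1+\mathbb E\|U_k\|_\infty^2)<\infty$, and $\sum_k\gamma_k\|b_k\|_\infty<\infty$ almost surely.

Their step-size, noise and bias conditions imply Assumption 1.

## 3 Reward-Guided Flow Merging and the Role of Compactness

Let $p^{(1)},\dots,p^{(n)}$ be positive pre-trained densities, one of which is $p_0$. Given a reward $f$ and weights $\alpha_i>0$, the problem is to maximize

$$\mathcal G(p)=\langle f,p\rangle-\sum_{i=1}^n\alpha_i\,\mathcal D_i(p\,\|\,p^{(i)}).\tag{3}$$

*Intersection* uses $\mathrm{KL}(p\|p^{(i)})$, *union* uses $\mathrm{KL}(p^{(i)}\|p)$, and *interpolation* uses $W_1(p,p^{(i)})$. We set $A=\sum_i\alpha_i$ and $\bar p=A^{-1}\sum_i\alpha_ip^{(i)}$. RFM is the iteration (2) with $g_k=\delta\mathcal G(p_{k-1})$.

The existing guarantee assumes that $\{\log p_k\}$ is precompact in $L_\infty$. No Lebesgue probability density on $\mathbb R^d$ has a bounded logarithm. If densities are instead taken relative to $p_0$, the assumption forces the ratio of the optimum to $p_0$ to be bounded above and below. Nevertheless, some hypothesis or safeguard is needed.

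**Proposition 1 (Failure of unclipped union).** *Consider the union with $f=0$, $\alpha_1=\alpha_2=1/2$ and exact oracles.*

*(a) For priors $p_0=N(0,I)$ and $N(x_0,I)$ with $x_0\neq0$, the first subproblem (1) of RFM is unbounded for every $\gamma>0$.*

*(b) For every $c>0$, there are priors on two points for which RFM with $\gamma_k=c/k$ does not converge.*

## 4 Algorithm: Clipped Reward-Guided Flow Merging

We split the objective as $\mathcal G=\mathcal S+\mathcal B$. The first part contains the reward and at least one $f$-divergence:

$$\mathcal S(p)=\langle f,p\rangle-\sum_i\alpha_i\int p^{(i)}\varphi_i(p/p^{(i)})\,d\nu,\qquad s(x,t):=f(x)-\sum_i\alpha_i\varphi_i'\big(t/p^{(i)}(x)\big).$$

Each $\varphi_i$ is strictly convex and $C^1$ on $(0,\infty)$. Thus $\delta\mathcal S(p)(x)=s(x,p(x))$, and $s$ is strictly decreasing in $t$.

The second part, $\mathcal B$, is concave and has at every density $p$ a supergradient $\beta(p)$ with $\|\beta(p)\|_\infty\le B$. It may be zero, or it may contain penalties such as optimal transport with a bounded cost or MMD with a bounded kernel.

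**Assumption 2 (First-order optimality).** There are a density $p^*$, a constant $\lambda^*$, and a supergradient $\beta^*$ of $\mathcal B$ at $p^*$ with $\|\beta^*\|_\infty\le B$, such that $s^*:=\lambda^*-\beta^*$ satisfies

$$s(x,p^*(x))=s^*(x)\ \text{ where }p^*(x)>0,\qquad s(x,0+)\le s^*(x)\ \text{ elsewhere}.$$

This is the usual optimality condition for (3). It concerns the problem and places no restriction on the run. Write $[a]_M=\max(-M,\min(a,M))$.

> **Algorithm 1: Clipped RFM.** For $k=1,\dots,K$:
>
> 1. Set $s_k=s(\cdot,p_{k-1}(\cdot))$ and choose a centre $m_k\in\mathbb R$.
> 2. Set $g_k=[s_k-m_k]_M+\beta(p_{k-1})$.
> 3. Obtain $p_k$ by fine-tuning $p_{k-1}$ with reward $g_k$ and step $\gamma_k$, as in (2).

The centre is either a constant or a *rough median*, meaning that

$$p_{k-1}(s_k\ge m_k-M/50)\ge0.4\quad\text{and}\quad p_{k-1}(s_k\le m_k+M/50)\ge0.4.\tag{4}$$

For a gradient-based solver, clipping sets $\nabla_xs_k$ to zero where $|s_k-m_k|>M$. It therefore needs values of $s_k$, which the union critic already supplies. For intersection, it needs log-density estimates in addition to scores.

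## 5 Guarantees for Reward-Guided Flow Merging

**Convergence without precompactness.** The first result applies to any choice of supergradients, so it covers both RFM and Algorithm 1. Define

$$\Lambda_k=\log\big\langle e^{2\gamma_k(g_k-\langle g_k,p_{k-1}\rangle)},p_{k-1}\big\rangle,\qquad \mathcal J^\circ=\sup\{\mathcal J(q):\mathrm{KL}(q\|p_0)<\infty\}.$$

**Theorem 1 (Last-iterate convergence).** *Let $\mathcal J$ take values in $[-\infty,\infty)$, let each $g_k$ be a supergradient of $\mathcal J$ at $p_{k-1}$, and let Assumption 1 hold. Almost surely on the event $\sum_k\Lambda_k<\infty$,*

$$\inf\{\|p_k-q\|_1:\mathcal J(q)\ge a\}\longrightarrow0\qquad\text{for every }a<\mathcal J^\circ.$$

*If, in addition, $\mathcal J$ has weakly compact superlevel sets and $\mathcal J^\circ=\sup\mathcal J$, then on the same event $p_k$ converges weakly to the set of maximizers.*

**Remark.** Hoeffding's lemma gives $\Lambda_k\le2\gamma_k^2\|g_k\|_\infty^2$. Precompactness, together with the continuity of $\delta\mathcal G$ that a mirror-flow argument requires, bounds $\|g_k\|_\infty$ along the run. It therefore implies our condition. Unlike precompactness, our condition can be verified in advance, as the next theorem shows.

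**Theorem 2 (All three operators).** *Under Assumption 1, each of the following holds almost surely.*

*(a) Under Assumption 2, Algorithm 1 with a constant centre $m$ and any $M>|\lambda^*-m|+B$ satisfies $\|p_k-p^*\|_1\to0$.*

*(b) Consider the union with a bounded continuous reward, normalized so that $\max f=0$. Suppose that $\{f\ge-\epsilon\}$ is compact for some $\epsilon>0$, and that $\int A\bar p/|f|\,d\nu\le1$. Then Algorithm 1 with centre $0$ and $M\ge\|f\|_\infty$ converges weakly to the set of maximizers of $\mathcal G$.*

*(c) Consider interpolation on $\mathbb R^d$ with priors that have finite first moments, and a Lipschitz reward that is bounded above. Suppose that $\langle e^{a|x|^2},p_0\rangle<\infty$ for some $a>0$, and that $\gamma_k=O(k^{-\kappa})$ for some $\kappa>3/4$. Then unclipped RFM converges weakly to the set of maximizers of $\mathcal G$.*

Part (a) strengthens weak convergence to total variation, and allows a different divergence for each prior. In part (b), if the integral is below one, the limits have a singular component.

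**Finite-time convergence.** The initial model enters our rate only through its *coverage profile*

$$\mathcal C(t)=p^*\big(\log(p^*/p_0)>t\big).$$

This always tends to zero as $t\to\infty$, even when $\mathrm{KL}(p^*\|p_0)=\infty$.

**Assumption 3 (Curvature at the optimum).** Assumption 2 holds with $p^*>0$. There are $0<\mu\le L$ and $R\ge2$ such that $M\ge50(B+L)$ and, for all $x$,

$$\mu|u|\le|s(x,p^*(x)e^u)-s^*(x)|\le L|u|\quad(|u|\le1),\qquad s(x,p^*(x)e^{-R})-s^*(x)\ge2M.$$

Given Assumption 2, it is checked as follows.

- *Intersection.* Here $s(x,p^*e^u)-s^*=-Au$, so we may take $\mu=L=A$ and $R=2M/A$. When $\mathcal B=0$, Assumption 2 holds whenever $p^*\propto e^{f/A}\prod_i(p^{(i)})^{\alpha_i/A}$ is normalizable.
- *Union.* Here $s(x,p^*e^u)-s^*=w(x)(e^{-u}-1)$ with $w=A\bar p/p^*$. If $0<w_-\le w\le w_+$, we may take $\mu=0.6w_-$, $L=2w_+$ and $R=\log(1+2M/w_-)$. Suppose that $\mathcal B=0$, $f$ is bounded and $\int A\bar p/(\sup f-f)\,d\nu>1$. Then some $\lambda^*>\sup f$ normalizes $p^*=A\bar p/(\lambda^*-f)$, so Assumption 2 holds and $w=\lambda^*-f$ has such bounds. The opposite inequality is the case treated in Theorem 2(b).

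Set $\rho=\mu/(14R)$ and $\bar\gamma=\mu/(700M^2)$.

**Theorem 3 (Rate under inexact updates).** *Let Assumption 3 hold, and run Algorithm 1 with rough medians. Suppose that $\|b_k\|_\infty\le\mu/8$ and $\|U_k\|_\infty\le2M$.*

*(a) Suppose that $\mathbb E\|b_k\|^2_{L^2(p_{k-1})}\le\zeta^2$ and $\mathbb E\|U_k\|^2_{L^2(p_{k-1})}\le\sigma^2$. For even $K$, take $\gamma_k=\bar\gamma/(1+\frac12\rho\bar\gamma(k-K/2)_+)$, so that $\Gamma_K\ge\bar\gamma K/2$. Then*

$$\mathbb E\,H^2(p_K,p^*)\le\frac{10M}{\rho}\Big[\mathcal C\Big(\frac{M\Gamma_K}{8}\Big)+e^{-\rho\Gamma_K/2}\Big]+\frac{24(\sigma^2+8B^2)}{\rho^2K}+\frac{9\zeta^2}{\mu\rho}.\tag{5}$$

*(b) For any steps $\gamma_k\le\bar\gamma$ with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, almost surely*

$$\limsup_k H^2(p_k,p^*)\le\frac9{\mu\rho}\limsup_k\|b_k\|^2_{L^2(p_{k-1})}.$$

By part (b), the bias need not be summable or vanish in the supremum norm. Subject to the fixed bound $\mu/8$, it may vanish arbitrarily slowly, and only in mean square under the current model.

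For pure intersection or union with $A=1$ and $M=50L$, all constants in (5) are absolute. They do not depend on the dimension, the priors, or the number of priors.

**Optimality.**

**Theorem 4 (Lower bounds).**

*(a) On every instance, any sequence $p_k\propto p_{k-1}e^{r_k}$ with $\sum_{k\le K}\operatorname{osc}r_k\le\tau$ satisfies $H^2(p_K,p^*)\ge\mathcal C(\tau+2)/3$.*

*(b) Let $0\le\zeta\le1/8$, $0<\sigma\le1$ and $K\ge1$. There are two reward-guided intersection problems with $A=1$ and $\mathcal B=0$, and errors satisfying the conditions of Theorem 3(a), with the following property. Any method that makes $K$ adaptive queries of $g+b+U$ and outputs $\hat p$ has, on one of the two problems,*

$$\mathbb E\,H^2(\hat p,p^*)\ge\frac1{12}\Big(\zeta^2+\frac{\sigma^2}{81K}\Big).$$

The run in Theorem 3 has $\tau\le8M\Gamma_K$. Every method with that tilt budget has error at least $\mathcal C(8M\Gamma_K+2)/3$, while (5) contains $\mathcal C(M\Gamma_K/8)$. The coverage term is therefore optimal on each instance, up to constants inside and outside $\mathcal C$. A budget is needed for such a statement, because one exact tilt by $\log(p^*/p_0)$ reaches the optimum.

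**Example.** In Proposition 1(a), we have $p^*/p_0=\frac12+\frac12e^{x_0\cdot x-|x_0|^2/2}$. The Gaussian tail bound gives $\mathcal C(|x_0|^2+\log(1/\epsilon))\le\epsilon$, and the component $N(x_0,I)$ gives $\mathcal C(|x_0|^2/2-1)\ge1/4$. With exact oracles, Algorithm 1 thus reaches error $\epsilon$ in $O(|x_0|^2+\log(1/\epsilon))$ steps, in any dimension. Any method whose tilts have oscillation $O(1)$ needs $\Omega(|x_0|^2)$ steps to get below error $1/12$.

## 6 Related Work

**Sequential fine-tuning of flows.** The problem and RFM are due to De Santi et al. (2026a). Related schemes have rates with exact oracles under relative smoothness, and asymptotic guarantees with inexact oracles (De Santi et al., 2025, 2026b). Li et al. (2026) prove global convergence of an ideal iteration for the KL objective. Bobrin et al. (2026) avoid iterating by reweighting samples of a single prior.

**Mirror descent over measures.** Aubin-Frankowski et al. (2022) give rates under relative smoothness. This fails for the union, whose curvature relative to entropy is $A\bar p/p$. Chopin et al. (2024) treat exact steps on the KL objective from a finite initial divergence. Daudel et al. (2021) study $\alpha$-divergences. Carrillo et al. (2024) prove exponential decay for continuous-time Fisher–Rao flows of $f$-divergences, assuming well-posedness and using a dual divergence such as the reverse $\chi^2$. Theorem 3 concerns discrete, inexact steps and needs no finite initial divergence.

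**Clipping and coverage.** Extending a divergence generator along its tangents is a known device, used recently by Bai et al. (2026). Birrell et al. (2022) study divergences with restricted critics. We take the term *coverage profile* from Chen et al. (2025). Huang et al. (2026) relate coverage to the tolerable error in iterated policy optimization. They measure that error in KL, whereas we also impose a fixed supremum bound.

**Proof techniques.** Using an earlier iterate as comparator is a familiar last-iterate idea (Shamir and Zhang, 2013). Exponential potentials for drift are classical (Hajek, 1982), and the two-phase schedule follows Stich (2019). The singular limits in Theorem 2(b) resemble condensation in the model of Kingman (1978).

## 7 Conclusion

With clipping of its $f$-divergence terms, flow merging converges under inexact fine-tuning without any compactness assumption on the run. For intersection and union, its error is governed by coverage, noise and bias.

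Our results concern concave objectives and do not address stationarity in non-concave problems. When the maximizer is not unique, we prove convergence to the set of maximizers. We give no rate for pure interpolation or singular unions, and we have not optimized the constants.

## References

- Aubin-Frankowski, Korba, Léger (2022). Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. NeurIPS.
- Bai, Ye, Zhang, Kumar, Zhang (2026). Regularized score centering. arXiv:2611.21791.
- Birrell, Dupuis, Katsoulakis, Pantazis, Rey-Bellet (2022). $(f,\Gamma)$-divergences. JMLR.
- Bobrin, Zhdanov, Dylov (2026). Fenchel tilting. arXiv:2609.40030.
- Carrillo, Chen, Huang, Huang, Wei (2024). Fisher–Rao gradient flow: geodesic convexity and functional inequalities. arXiv:2407.15693.
- Chen et al. (2025). The coverage principle: how pre-training enables post-training. arXiv preprint.
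- Chopin, Crucinio, Korba (2024). A connection between tempering and entropic mirror descent. arXiv:2310.11914.
- Daudel, Douc, Portier (2021). Infinite-dimensional gradient-based descent for alpha-divergence minimisation. arXiv:2005.10618.
- De Santi, Vlastelica, Hsieh, Shen, He, Krause (2025). Flow density control. arXiv:2511.22640.
- De Santi, Franke, Hsieh, Krause (2026a). A unified density operator view of flow control and merging. arXiv:2602.08012.
- De Santi, Protopapas, Hsieh, Krause (2026b). Verifier-constrained flow expansion for discovery beyond the data. arXiv:2602.15984.
- Domingo-Enrich, Drozdzal, Karrer, Chen (2024). Adjoint matching. arXiv:2409.08861.
- Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab.
- Huang, Jiang, Kakade, Malladi, Krishnamurthy, Foster (2026). A theory of policy optimization in post-training. arXiv:2611.14467.
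- Kingman (1978). A simple model for the balance between selection and mutation. J. Appl. Probab.
- Li, Wang, Giaretta, Azizan (2026). Newton matching for generative modeling. arXiv:2609.05727.
- Robbins, Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. Optimizing Methods in Statistics.
- Shamir, Zhang (2013). Stochastic gradient descent for non-smooth optimization. ICML.
- Stich (2019). Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.
- Vershynin (2018). High-Dimensional Probability. Cambridge University Press.

## Appendix A: Proof of Proposition 1

(a) The first variation is $\bar p/p_0=\frac12+\frac12e^{x_0\cdot x-|x_0|^2/2}$. At $q=N(tx_0,I)$, the objective in (1) equals $\frac12+\frac12e^{t|x_0|^2}-t^2|x_0|^2/(2\gamma)$, which tends to infinity with $t$.

(b) Take priors with log-odds $\pm z_0$, where $cz_0^2\ge18$. Then $\bar p$ is uniform, and the log-odds of the iterates satisfy $z_k=z_{k-1}-\gamma_k\sinh z_{k-1}$.

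If $|z_{k-1}|\ge2^{k-1}|z_0|$, then $\gamma_kz_{k-1}^2\ge18$. Since $\sinh|z|\ge|z|^3/6$, the next value has the opposite sign and $|z_k|\ge2|z_{k-1}|$. By induction, the even and odd iterates converge to different point masses. ∎

## Appendix B: Proof of Theorem 1

**Step 1: one-step inequality.** Put $G_k=g_k+b_k+U_k$ and

$$\psi_k=\log\big\langle e^{\gamma_k(G_k-\langle G_k,p_{k-1}\rangle)},p_{k-1}\big\rangle.$$

Cauchy–Schwarz and Hoeffding's lemma give $\psi_k\le\Lambda_k/2+\gamma_k^2\|b_k+U_k\|_\infty^2$. Hence $r_k:=\psi_k+2\gamma_k\|b_k\|_\infty\ge0$ is almost surely summable on the event $\sum\Lambda_k<\infty$. We work on this event.

Let $\mathrm{KL}(q\|p_{k-1})<\infty$ and $\mathcal J(q)>-\infty$. The Donsker–Varadhan inequality shows that $q$ integrates $(g_k)_+$, and the supergradient inequality then shows that it integrates $g_k$. Therefore

$$\begin{aligned}\mathrm{KL}(q\|p_k)-\mathrm{KL}(q\|p_{k-1})&=-\gamma_k\langle G_k,q-p_{k-1}\rangle+\psi_k\\&\le-\gamma_k\big(\mathcal J(q)-\mathcal J(p_{k-1})\big)-\gamma_k\langle U_k,q-p_{k-1}\rangle+r_k.\end{aligned}\tag{6}$$

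For any adapted sequence of probability measures $q_k$, the sum

$$N_j=\sum_{k\le j}\gamma_k\langle U_k,q_{k-1}-p_{k-1}\rangle$$

is a martingale. By Assumption 1 it is bounded in $L^2$, so it converges almost surely.

**Step 2: recurrence.** Fix a rational $a<\mathcal J^\circ$, and a deterministic $q$ with $\mathrm{KL}(q\|p_0)<\infty$ and $\mathcal J(q)>a$. Summing (6) shows that the partial sums of $\gamma_k(\mathcal J(q)-\mathcal J(p_{k-1}))$ are bounded above. Since $\sum\gamma_k=\infty$, we have $\mathcal J(p_k)\ge a$ infinitely often.

**Step 3: comparison with the last good iterate.** Let $t(j)$ be the last $t\le j$ with $\mathcal J(p_t)\ge a$, or $0$ if there is none. The sequence $q_j=p_{t(j)}$ is adapted. Let $N$ be its martingale. By Step 2, $t(j)\to\infty$.

Take $j$ large and put $t=t(j)$. For $t<k\le j$ we have $q_{k-1}=p_t$ and $\mathcal J(p_t)\ge\mathcal J(p_{k-1})$. Summing (6) over these $k$ with $q=p_t$ gives

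$$\mathrm{KL}(p_t\|p_j)\le|N_j-N_t|+\sum_{k>t}r_k\longrightarrow0.$$

Pinsker's inequality proves the first claim for rational $a$, and hence for all $a<\mathcal J^\circ$.

If the superlevel sets are weakly compact, it follows that $(p_k)$ is tight and that every cluster point lies in $\{\mathcal J\ge a\}$ for all $a<\mathcal J^\circ$. This proves the second claim. ∎

## Appendix C: Proof of Theorem 2

**(a)** For densities $q$, define

$$\mathcal J(q)=\mathcal B(q)+\int\!\!\int_{p^*(x)}^{q(x)}[s(x,t)-m]_M\,dt\,d\nu(x),$$

and set $\mathcal J=-\infty$ on other measures. On densities, $\mathcal J$ is $(M+B)$-Lipschitz for $\|\cdot\|_1$. Since $s$ decreases in $t$, the reward $g_k$ is a supergradient of $\mathcal J$ at $p_{k-1}$. These rewards are uniformly bounded, so $\sum\Lambda_k<\infty$.

The supergradient inequality for $\beta^*$ gives

$$\mathcal J(p^*)-\mathcal J(q)\ge\int I(x,q(x))\,d\nu,\qquad I(x,y):=\int_{p^*(x)}^y\big(s^*(x)-m-[s(x,t)-m]_M\big)dt.$$

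We have $|s^*-m|<M$, and $s$ is strictly decreasing. The integrand therefore has the strict sign of $t-p^*(x)$. So $I(x,\cdot)$ is convex, nonnegative, and zero only at $p^*(x)$.

The normalizations of $\min(p^*,jp_0)$ have finite KL divergence from $p_0$ and converge to $p^*$ in $L^1$. Hence $\mathcal J^\circ=\mathcal J(p^*)$. Theorem 1 and the Lipschitz property now give $\int I(x,p_k(x))\,d\nu\to0$. Every subsequence thus has a further subsequence that converges to $p^*$ almost everywhere. Scheffé's lemma completes the proof.

**(b)** Put $p^a=A\bar p/|f|$, which has mass at most one. Then $s(x,t)=|f(x)|(p^a(x)/t-1)$. For densities $q$, define

$$I(x,y)=-\int_{p^a(x)}^y[s(x,t)]_M\,dt,\qquad\mathcal J(q)=-\int I(x,q(x))\,d\nu.$$

As in (a), $\mathcal J$ is Lipschitz with bounded supergradients $g_k$, and $I(x,\cdot)$ is convex, nonnegative, and zero only at $p^a(x)$. The clip is inactive for $t\ge p^a(x)$. So for $y\ge p^a(x)$,

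$$\tfrac12|f|\,(y-2p^a)_+\le I(x,y)\le|f|\,(y-p^a).$$

Adding the missing mass to $p^a$ on $\{f>-\epsilon'\}$ gives a density with $\mathcal J\ge-\epsilon'$, for any $\epsilon'>0$. Truncating as in (a) shows that $\mathcal J^\circ=0$. Theorem 1 then gives $\int I(x,p_k(x))\,d\nu\to0$.

By subsequences and dominated convergence, $\min(p_k,2p^a)\to p^a$ in $L^1$. Also, $\int|f|(p_k-2p^a)_+d\nu\to0$. Since $\{f\ge-\epsilon\}$ is compact, $(p_k)$ is tight, and each cluster point is $p^a$ plus a measure on the $\nu$-null set $\{f=0\}$.

It remains to check that these measures are maximizers. For $q$ with absolutely continuous part $q^a$, we have, up to an additive constant,

$$\mathcal G(q)=\langle f,q\rangle-A\,\mathrm{KL}(\bar p\|q)\le\int\big(fq^a+A\bar p\log(q^a/\bar p)\big)d\nu.$$

The integrand is maximized at $q^a=p^a$, and equality holds when the singular part lies on $\{f=0\}$.

**(c)** Here $g_k=f-\sum_i\alpha_i\phi_{i,k}$, where the $\phi_{i,k}$ are 1-Lipschitz Kantorovich potentials. This is a supergradient of $\mathcal G$. After subtracting a constant, $|g_k(x)|\le\ell|x|$ with $\ell=\operatorname{Lip}(f)+A$.

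We have $\Gamma_k=O(k^{1/4})$. By Assumption 1 and Cauchy–Schwarz, $e_k:=\sum_{j\le k}\gamma_j\|b_j+U_j\|_\infty=O(\sqrt k)$ almost surely. Bounding the normalizing constant from below by Jensen's inequality gives

$$p_k(x)\le p_0(x)\exp\big(\ell\Gamma_k|x|+\ell\Gamma_k\langle|\cdot|,p_0\rangle+2e_k\big).$$

Since $\ell\Gamma_k|x|\le a|x|^2/2+\ell^2\Gamma_k^2/(2a)$, we get $\log\langle e^{a|x|^2/2},p_k\rangle=O(\sqrt k)$. Jensen's inequality then gives $\langle e^{g_{k+1}^2/(C\sqrt k)},p_k\rangle\le2$ for some finite random $C$.

If $\mathbb Ee^{Z^2/v}\le2$, then $\log\mathbb Ee^{t(Z-\mathbb EZ)}\le C_0t^2v$ for all $t$, with $C_0$ absolute (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Thus $\Lambda_{k+1}=O(\gamma_{k+1}^2\sqrt k)$, which is summable.

The functional $\mathcal G$ is weakly upper semicontinuous, and $\mathcal G(q)\le C'-A\langle|\cdot|,q\rangle$. Its superlevel sets are therefore weakly compact. It is also $W_1$-Lipschitz. Finite mixtures of $p_0$ conditioned on small balls are $W_1$-dense and have finite KL divergence from $p_0$. Hence $\mathcal G^\circ=\sup\mathcal G$, and Theorem 1 applies. ∎

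## Appendix D: Proof of Theorem 3

For a positive density $p$, write $u=\log(p/p^*)$, $\bar u=\min(|u|,1)$ and $H=H(p,p^*)$. Let $h(u)=(e^{u/2}-1)^2$ and $\Phi(u)=e^u-1-u$, so that $H^2=\langle h(u),p^*\rangle$. We use three elementary inequalities:

$$h\le\bar u\,|e^u-1|,\qquad \bar u^2\max(1,e^u)\le7h,\qquad h\le\Phi\le7Rh+(-u-R)_+.\tag{7}$$

The first is $\tanh(|u|/4)\le\bar u$. The second follows from $h=\max(1,e^u)(1-e^{-|u|/2})^2$, concavity, and $(1-e^{-1/2})^2>1/7$.

For the third, put $y=e^{u/2}$. Then $\Phi-h=2(y-1-\log y)\in[0,2h/y]$, so $\Phi\le5h$ for $u\ge-1$. For $u\le-1$, use $\Phi\le-u$ and $h\ge1/7$.

### D.1 Properties of the clipped reward

**Lemma 5.** *Let $g=c+\beta$ be the reward of Algorithm 1 at $p$, where $c=[s-m]_M$, $s=s(\cdot,p(\cdot))$, and $m$ is a rough median. Under Assumption 3:*

1. $\langle g,p^*-p\rangle\ge\mu H^2$;
2. $\operatorname{Var}_p(g)\le56M^2H^2+8B^2$;
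3. $g-\langle g,p\rangle\ge0.35M$ *on* $\{u\le-R\}$.

*Proof.* Put $\omega=M/50\ge B+L$ and $\eta=\lambda^*-m$. We have $p(u<-1)\le1/e<0.4$. By (4), some point therefore has both $u\ge-1$ and $s\ge m-\omega$. At that point $s\le s^*+L\le\lambda^*+\omega$. Thus $\eta\ge-2\omega$.

On $\{u\le-R\}$ we get $s-m\ge2M-B-2\omega\ge M$, so $c=M$ there. By (4), $\langle c,p\rangle\le0.4\omega+0.6M=0.608M$. Since $2B\le0.04M$, claim 3 follows. For claims 1 and 2, we distinguish two cases.

*Case $\eta\le0.8M$.* The clip is inactive for $|u|\le1$. By monotonicity, $d:=c-(s^*-m)$ has the sign of $-u$, and $\mu\bar u\le|d|\le2M\bar u$. By (7),

$$\langle d,p^*-p\rangle\ge\mu H^2,\qquad\langle d^2,p\rangle\le28M^2H^2.$$

Now $g=d+(\beta-\beta^*)+\eta$, and concavity of $\mathcal B$ gives $\langle\beta-\beta^*,p^*-p\rangle\ge0$. Both claims follow.

*Case $\eta>0.8M$.* The set $F=\{s\le m+\omega\}$ has $p(F)\ge0.4$. On $F$ we have $u>1$, because $u\le1$ implies $s\ge\lambda^*-\omega>m+\omega$. By (7), $H^2\ge0.4/7$. Hence $\operatorname{Var}_p(g)\le2M^2+2B^2\le35M^2H^2+2B^2$.

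Let $c^*=[s^*-m]_M$. By monotonicity, $(c-c^*)(p^*-p)\ge0$ everywhere. On $F$ we have $c^*-c\ge0.75M$ and $p-p^*\ge(1-1/e)p$. So $\langle c-c^*,p^*-p\rangle\ge0.18M$.

Finally, $c^*+\beta$ is within $2B$ of the constant $[\eta]_M$. Therefore

$$\langle g,p^*-p\rangle\ge0.18M-4B\ge2\mu\ge\mu H^2.\qquad∎$$

### D.2 A contracting potential

Fix $T\ge0$. Let $E=\{\log(p^*/p_0)\le T\}$ and $\epsilon=p^*(E^c)=\mathcal C(T)$. Put

$$\theta=\frac{4\rho}M\le\frac1{350},\qquad z=-u-R,\qquad\Psi(z)=\frac{e^{\theta z_+}-1-\theta z_+}{\theta}.$$

Then $\Psi'(z)=e^{\theta z_+}-1=\theta(z_++\Psi(z))$. Define $V=V^{(1)}+V^{(2)}$ and $W$ by

$$V^{(1)}=\int_E\Phi(u)\,dp^*+p(E^c)=\epsilon-\int_Eu\,dp^*,\qquad V^{(2)}=\int_E\Psi(z)\,dp^*,\qquad W=\int_E\Psi'(z)\,dp^*.$$

Apply (7) on $E$. On $E^c$, use $(\sqrt p-\sqrt{p^*})^2\le p+p^*$ and $p\le2p^*+2(\sqrt p-\sqrt{p^*})^2$. This gives

$$H^2-\epsilon\le V\le7RH^2+W/\theta+2\epsilon.\tag{8}$$

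Write $V_k$ for the value at $p_k$. Since $u\ge-T$ on $E$ at $p_0$, we have $V_0\le1+T+\Psi(T)\le e^{\theta T}/\theta$.

**Lemma 6.** *If $\gamma_k\le\bar\gamma$, then, with $\|\cdot\|$ the norm of $L^2(p_{k-1})$,*

$$\mathbb E[V_k\mid\mathcal T_{k-1}]\le(1-\rho\gamma_k)V_{k-1}+9\gamma_k\Big(M\epsilon+\frac{\|b_k\|^2}\mu\Big)+3\gamma_k^2\Big(8B^2+\mathbb E\big[\|U_k\|^2\mid\mathcal T_{k-1}\big]\Big).$$

*Proof.* Drop the index $k$, put $p=p_{k-1}$, and condition on $\mathcal T_{k-1}$. With $G$ and $\psi$ as in Appendix B, the increment of $u$ is

$$v=\gamma(G-\langle G,p\rangle)-\psi.$$

Since $\operatorname{osc}G\le8M$, we have $|v|\le8\gamma M\le1$. Hoeffding's lemma gives $\psi\le8\gamma^2M^2$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$, together with Lemma 5(2), also gives

$$\psi\le\gamma^2\operatorname{Var}_p(G)\le\gamma^2\big(168M^2H^2+24B^2+3\|b\|^2+3\|U\|^2\big).\tag{9}$$

*First part.* The increment of $V^{(1)}$ is

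$$-\int_Ev\,dp^*\le-\gamma\langle G,p^*-p\rangle+\psi+8\gamma M\epsilon.$$

From $|p^*-p|\le2\sqrt p\,|\sqrt{p^*}-\sqrt p|+(\sqrt{p^*}-\sqrt p)^2$ we obtain

$$|\langle b,p^*-p\rangle|\le2\|b\|H+\tfrac\mu8H^2\le\tfrac\mu4H^2+8\|b\|^2/\mu.$$

With Lemma 5(1), this yields

$$\mathbb E\Delta V^{(1)}\le-\tfrac34\gamma\mu H^2+8\gamma\|b\|^2/\mu+8\gamma M\epsilon+\mathbb E\psi.\tag{10}$$

*Second part.* On $[z-1,z+1]$ we have $\Psi''\le e\theta(1+\Psi'(z))\mathbf 1\{z>-1\}$ almost everywhere. Since $R\ge2$, the condition $z>-1$ implies $u\le-1$. Taylor's formula gives

$$\Psi(z-v)\le\Psi(z)-\Psi'(z)v+96\,\theta\gamma^2M^2\big(\Psi'(z)+\mathbf 1\{u\le-1\}\big).$$

Where $\Psi'(z)>0$, Lemma 5(3) and $\operatorname{osc}b\le M/200$ give $\mathbb Ev\ge\gamma M/3-8\gamma^2M^2$. By (7), $p^*(u\le-1)\le7H^2$. Integrating over $E$ and using $\theta\le1/350$, we get

$$\mathbb E\Delta V^{(2)}\le-\gamma\big(\tfrac M3-9\gamma M^2\big)W+2\gamma^2M^2H^2\le-\tfrac14\gamma MW+2\gamma^2M^2H^2.\tag{11}$$

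*Sum.* Combine (9)–(11), using $170\gamma M^2\le\mu/4$ and $3\gamma\le1/\mu$:

$$\mathbb E\Delta V\le-\gamma\big(\tfrac\mu2H^2+\tfrac M4W\big)+8\gamma M\epsilon+9\gamma\|b\|^2/\mu+3\gamma^2\big(8B^2+\mathbb E\|U\|^2\big).$$

The first bracket equals $\rho(7RH^2+W/\theta)$, which is at least $\rho(V-2\epsilon)$ by (8). Since $2\rho\le M$, the lemma follows. ∎

### D.3 Proof of part (a)

Define $a_0=0$ and $a_k=(1-\rho\gamma_k)a_{k-1}+\gamma_k^2$. Iterate Lemma 6, using $\sum_{k\le K}\gamma_k\prod_{k<j\le K}(1-\rho\gamma_j)\le1/\rho$. With (8), this gives

$$\mathbb EH^2(p_K,p^*)\le\frac{e^{\theta T-\rho\Gamma_K}}\theta+\Big(1+\frac{9M}\rho\Big)\mathcal C(T)+\frac{9\zeta^2}{\mu\rho}+3(8B^2+\sigma^2)a_K.$$

Choose $T=M\Gamma_K/8$, so that $\theta T=\rho\Gamma_K/2$. It remains to show that $a_K\le8/(\rho^2K)$.

Let $t_0=2/(\rho\bar\gamma)$. The constant phase gives $a_{K/2}\le\bar\gamma/\rho\le4/(\rho^2t_0)$. At step $K/2+j$ the step size is $2/(\rho t)$, where $t=t_0+j$. Since

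$$\frac{1-2/t}{t-1}+\frac1{t^2}\le\frac1t,$$

induction gives $a_{K/2+j}\le4/(\rho^2t)$. Taking $j=K/2$ proves (5). ∎

### D.4 Proof of part (b)

Fix an integer $T$ and a rational $\zeta>0$. Put $V_\infty=9(M\epsilon+\zeta^2/\mu)/\rho$ and

$$\xi_k=\gamma_k^2+\mathbf 1\{\|b_k\|_{L^2(p_{k-1})}>\zeta\}.$$

Below, $C$ denotes deterministic constants that do not depend on $k$. Lemma 6 gives

$$\mathbb E[V_k-V_{k-1}\mid\mathcal T_{k-1}]\le-\rho\gamma_k(V_{k-1}-V_\infty)+C\xi_k.$$

Since $z_+\le\Phi(u)$, we have $W\le\theta V$. Together with $|v|\le8M\gamma_k\le1$ and $\Psi'(z+1)\le e(1+\Psi'(z))$, this gives $|V_k-V_{k-1}|\le C\gamma_k(1+V_{k-1})$.

Let $Y_k=(V_k-V_\infty)_+^2$. The inequality $(y+t)_+^2\le y_+^2+2y_+t+t^2$ now yields

$$\mathbb E[Y_k\mid\mathcal T_{k-1}]\le(1+C\xi_k)Y_{k-1}+C\xi_k-2\rho\gamma_kY_{k-1}.$$

For a nonnegative adapted sequence satisfying such an inequality, the theorem of Robbins and Siegmund (1971) states that, almost surely on $\{\sum\xi_k<\infty\}$, $Y_k$ converges and $\sum\gamma_kY_{k-1}<\infty$. Since $\sum\gamma_k=\infty$, the limit is zero.

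Thus, almost surely on the event $\limsup_k\|b_k\|_{L^2(p_{k-1})}<\zeta$, inequality (8) gives $\limsup_kH^2(p_k,p^*)\le V_\infty+\epsilon$. Let $T\to\infty$, so that $\epsilon\to0$, and take the infimum over admissible rational $\zeta$. ∎

## Appendix E: Proof of Theorem 4

**(a)** Each step multiplies the density by at most $e^{\operatorname{osc}r_k}$, so $p_K\le e^\tau p_0$. On $\{\log(p^*/p_0)>\tau+2\}$ we then have $p_K\le e^{-2}p^*$, and hence

$$(\sqrt{p^*}-\sqrt{p_K})^2\ge(1-1/e)^2p^*\ge p^*/3.$$

Integrating over this set proves the claim.

**(b)** Let $\mathcal X=\{-1,1\}$, with $\nu$ and all priors uniform. Put $a'=\sigma/(9\sqrt K)$ and $a=\zeta+a'\le1$. The two rewards are $f_\pm(x)=\pm ax$. Their optima are $p^*_\pm(x)=e^{\pm ax}/\cosh a$, and

$$H^2(p_+^*,p_-^*)=2-2/\cosh a\ge2a^2/3.$$

Assumption 3 holds with $\mu=L=1$, $M=50$ and $R=100$. Any median of $-\log p-1$ under $p$ is a rough median for both problems, so a valid centre can be found without querying the oracle.

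On a query $(p,m)$, let the oracle return

$$[\pm a'x-\log p(x)-1-m]_M+U(x),$$

where $U(-1)$ and $U(1)$ are independent with density $\varrho(t)=\sigma^{-1}\cos^2(\pi t/(2\sigma))$ on $[-\sigma,\sigma]$. Clipping is 1-Lipschitz, so the bias is at most $a-a'=\zeta$. The noise is centred and bounded by $\sigma$.

In each coordinate, the means under the two problems differ by at most $2a'$. The squared Hellinger distance between the two laws of that coordinate is therefore at most

$$(2a')^2\int\big((\sqrt\varrho)'\big)^2=\pi^2a'^2/\sigma^2.$$

By conditioning on one query at a time, the Hellinger affinity of the two transcript laws is at least

$$\Big(1-\frac{\pi^2a'^2}{2\sigma^2}\Big)^{2K}\ge1-\frac{\pi^2}{81}\ge\frac78.$$

The two laws consequently overlap in mass at least $1-\sqrt{1-(7/8)^2}\ge1/2$. Every output satisfies

$$H^2(\hat p,p_+^*)+H^2(\hat p,p_-^*)\ge\tfrac12H^2(p_+^*,p_-^*)\ge a^2/3.$$

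The two risks thus sum to at least $a^2/6$, and one of them is at least $a^2/12$. Finally, $a^2\ge\zeta^2+\sigma^2/(81K)$. ∎
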